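# Periodic event-triggered consensus under directed topology: a larger region for fixed digraphs and sharp bounds for switching digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic event-triggered algorithm of Liu, Ji and Zhang for first-order agents is studied. Each agent has a normalized gain $\delta<1$, a threshold $\sigma$ and a constant delay $rh$, where $h$ is the sampling period and $r<1$. On fixed digraphs with a spanning tree, consensus was known for $\sigma<1-2\delta(1+2r)$. Exponential consensus is proved on these digraphs in a strictly larger explicit region, which doubles the admissible gain. The region is also valid for uniformly jointly rooted switching weighted digraphs with a common balancing vector. For this class, with arbitrary initial broadcast values, it is exact up to its boundary. For fixed digraphs, sharpness is proved only in part. A second region, which depends on an in-degree bound $d$, gives exponential consensus under arbitrary uniformly jointly rooted switching, even with additional time-varying link delays of any bounded length. It is exact up to its boundary if $d\ge5$, or if $r=0$ and $d\ge2$: beyond it, the original unweighted algorithm can diverge.

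## 1 Introduction

Consensus is a basic task in the coordination of networked agents. In a digital network, the agents measure their states at discrete instants and share a channel of limited capacity. It therefore matters how slowly they may sample, how rarely they may transmit, and how much delay they can tolerate.

Event-triggered control reduces the traffic by transmitting only when a local error is large; see the survey [10]. In [3], Dimarogonas et al. applied it to first-order consensus. In [6], Meng and Chen checked the events only at periodic instants on undirected graphs, and independent sampling periods on digraphs with a spanning tree were allowed in [7]. Switching digraphs were treated with time-dependent thresholds in [12]. Dynamic triggers were used in [1] to prescribe inter-event times, and in [11] to handle asynchronous sampling and varying delays. The state-dependent threshold considered below is due to Nowzari and Cortés [9]. For balanced digraphs, including switching ones, they obtained consensus under continuous monitoring when $\sigma<1$. For periodic monitoring on a fixed balanced digraph with unit weights, their condition is $\sigma_{\max}+4hd_{\max}<1$. The closest work is that of Liu, Ji and Zhang [5], who normalized the gain by the sampling period and the in-degree. Their main result [5, Theorem 4] gives asymptotic consensus on a fixed digraph with a spanning tree, for a common constant delay $rh<h$, if

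$$0<\sigma_i<1-2\delta_i(1+2r)\quad\text{for every agent } i. \tag{1}$$

They left switching topologies and time-varying delays open. All these conditions are sufficient ones. To our knowledge, the limits of the algorithm in [5] have not been determined.

This paper keeps the control law and the trigger of [5] and makes two contributions.

- First, (1) is replaced by the strictly weaker condition (8), and the convergence is shown to be exponential (Theorem 2). Without delay, (8) admits every $\sigma_i<1$ when $\delta_i\le1/2$, which is the range given in [9] for continuous monitoring. Up to its boundary, (8) is exact for switching weighted digraphs with a common balancing vector and arbitrary initial broadcast values. Parts of it are sharp for fixed digraphs as well (Theorem 3).
- Second, for switching digraphs with bounded in-degrees that only contain a spanning tree jointly and uniformly, a local condition (14) gives exponential consensus under arbitrary bounded link delays (Theorem 4). Up to its boundary, it is exact for in-degree bounds $d\ge5$, and for $d\ge2$ when $r=0$ (Theorem 5).

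The first result is proved for strongly connected topologies and then for those with a spanning tree, as in [5,15], and it uses the summation idea of [5]. A weighted squared error is added to the Lyapunov function, a device familiar from dynamic triggering [1]. The converse builds on the available storage of Willems [14] and on the comparison of measures by convex functions [4]. The second result adapts the shrinking-interval method of [2,8] to an interval that also accounts for untransmitted errors.

*Notations:* $\mathcal I_n=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. The unit point mass at $v$ is $[v]$. Vector inequalities are entrywise. A superscript $+$ denotes the value at the next step.

## 2 Preliminaries

This section describes the topologies and then the model.

The topology at step $l\ge0$ is given by weights $p_{ij}(l)\ge0$ with $p_{ii}(l)=0$ and $\sum_jp_{ij}(l)\le1$. If $p_{ij}(l)>0$, agent $i$ *listens* to $j$, and there is an edge from $j$ to $i$. The digraph is *unweighted* if each agent gives the weight $1/m$ to each of its $m$ current neighbors. The Laplacian $L(l)$ has off-diagonal entries $-p_{ij}(l)$ and zero row sums. A digraph contains a *spanning tree* if some node, called a root, has a directed path to every other node.

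**Assumption 1** (uniformly jointly rooted). There are $\alpha>0$ and an integer $T\ge1$ such that, for each $l$, the edges having weight at least $\alpha$ at some step in $[l,l+T)$ form a digraph with a spanning tree.

**Assumption 2** (common balancing vector). The agents are divided into a nonempty set $R$ and a possibly empty set $F$, and agents of $R$ never listen to agents of $F$. There is a constant positive vector $\xi$ such that $\xi_R^TL_{RR}(l)=0$ and $\xi_F^TL_{FF}(l)\ge0$ for all $l$.

Assumption 2 is needed only in Section 3. It holds, with $\xi_i=\bar d_i$, for switching weight-balanced digraphs whose rows are divided by fixed degree bounds $\bar d_i$. It also covers the setting of [5].

**Lemma 1.** *A fixed digraph with a spanning tree satisfies Assumptions 1 and 2.*

**Proof.** Assumption 1 is clear. Let $R$ be the set of roots. It is strongly connected and no edge enters it, so $L_{RR}$ has a positive left null vector by the Perron–Frobenius theorem. The matrix $I-L_{FF}$ is substochastic. Its spectral radius is less than one, because every agent of $F$ is reachable from $R$. Hence $\xi_F^T=\mathbf 1^T\sum_{k\ge0}(I-L_{FF})^k$ is positive and satisfies $\xi_F^TL_{FF}=\mathbf 1^T$. ∎

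The agents obey $\dot x_i=u_i$, $i\in\mathcal I_n$. Let $h>0$ be the sampling period, and let $y_i(l)$ be the latest value broadcast by agent $i$ up to and including time $lh$. Define

$$z_i(l)=\sum_jp_{ij}(l)\big(y_j(l-k_{ij}(l))-y_i(l)\big),\qquad q_i(l)=\sum_jp_{ij}(l)\big(y_j(l-k_{ij}(l))-y_i(l)\big)^2 .$$

The integers $k_{ij}(l)\in[0,\bar k]$ are the *link delays*, and $y(l)=y(0)$ for $l<0$. The input is zero on $[0,r_ih)$, and afterwards

$$u_i(t)=\frac{\delta_i}{h}z_i(l),\qquad (l+r_i)h\le t<(l+1+r_i)h. \tag{2}$$

Put $e_i(l)=x_i((l+1)h)-y_i(l)$. Agent $i$ broadcasts its state at time $(l+1)h$ when

$$e_i^2(l)>\frac{\sigma_i}{4}q_i(l). \tag{3}$$

Throughout, $0<\delta_i<1$, $\sigma_i>0$ and $0\le r_i<1$. The initial data $x(0)$ and $y(0)$ are arbitrary. The system of [5] is the case of a fixed unweighted digraph with $\bar k=0$, $r_i\equiv r$ and $y(0)=x(0)$.

Let $w_i(l)=x_i((l+r_i)h)$ and $\varepsilon_i=w_i-y_i$. Then $w(0)=x(0)$, and $x_i$ interpolates the values $w_i(l)$ linearly. With the indices omitted, each agent satisfies

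$$w^+=w+\delta z,\qquad e=\varepsilon+(1-r)\delta z,\qquad
(y^+,\varepsilon^+)=\begin{cases}(y+e,\ r\delta z)&\text{if it broadcasts},\\ (y,\ \varepsilon+\delta z)&\text{otherwise.}\end{cases} \tag{4}$$

The Cauchy–Schwarz inequality, (3), and the identity $\varepsilon+\delta z=e+r\delta z$ give

$$z^2\le q,\qquad |\varepsilon^+|\le\big(\tfrac12\sqrt\sigma+\delta\big)\sqrt q. \tag{5}$$

A step with $z=q=0$ is called *idle*. It takes $(y,\varepsilon)$ to $(y+\varepsilon,0)$. The dynamics are invariant under invertible affine changes of the state axis.

We say that *exponential consensus* is achieved if every solution satisfies $|x_i(t)-c|\le C\gamma^{t/h}D_0$ for some $c$ and all $i,t$. Here $D_0$ is the diameter of the set of entries of $x(0)$ and $y(0)$. The constants $C$ and $\gamma<1$ are independent of $h$ and of the initial data. Below, $C$ denotes such a constant and may change from line to line.

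## 3 Systems without link delays

In this section $\bar k=0$, while the delays $r_ih$ are retained. For one agent, put

$$b=(1-2r)\delta,\qquad N=\max_{0\le s\le1}\big(\sqrt\sigma\,s-bs^2\big). \tag{6}$$

When $\delta(1+2r)\le1$, put also

$$\Delta=\sqrt{(1-\delta)^2-4r^2\delta^2},\qquad a=\frac{1-\delta+\Delta}{1+\delta+\Delta},\qquad
\sigma^*(\delta,r)=\begin{cases}(a+b)^2,&b\le a,\\ 4ab,&b>a.\end{cases} \tag{7}$$

The consensus condition of this section is

$$\delta(1+2r)<1,\qquad \sigma<\sigma^*(\delta,r). \tag{8}$$

In particular, $\sigma^*(\delta,0)$ equals $1$ for $\delta\le1/2$ and $4\delta(1-\delta)$ for $\delta\ge1/2$.

**Lemma 2.** *If $\delta(1+2r)\le1$, then $\sigma^*\ge(1-\delta(1+2r))^2$. Condition (8) holds if and only if some $\lambda>0$ satisfies*

$$(1+\lambda)N<1,\qquad \delta(1+\lambda^{-1}+r^2\lambda)<1. \tag{9}$$

*The equivalence remains true when all inequalities in (8) and (9) are made non-strict.*

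**Proof.** Since $\lambda^{-1}+r^2\lambda\ge2r$, the second inequality of (9) implies the first of (8). So assume $\delta(1+2r)\le1$, and let $\beta=\min_{0<s\le1}(a/s+bs)$. Direct minimization gives $\sigma^*=\beta^2$. From $\Delta\ge1-\delta-2r\delta$ and $r\delta\le1/2$ we get

$$a\ge1-\frac{\delta}{1-r\delta}\ge1-\delta-2r\delta^2\ge1-\delta-\delta\min\{2r,1\}.$$

Thus $\beta\ge a+\min\{b,0\}\ge1-\delta(1+2r)\ge0$, which proves the first claim. By the definition of $\beta$, the condition $\sigma<\sigma^*$ is then equivalent to $N<a$, and $\sigma\le\sigma^*$ to $N\le a$.

The second inequality of (9) reads $\delta r^2\lambda^2-(1-\delta)\lambda+\delta<0$. The smallest root of this polynomial is $\lambda_0=2\delta/(1-\delta+\Delta)=1/a-1$, and it is simple if $\delta(1+2r)<1$. Under (8), any $\lambda$ slightly above $\lambda_0$ satisfies (9). Conversely, (9) gives $\lambda>\lambda_0$ and hence $N<a$. The non-strict case follows in the same way, with $\lambda=\lambda_0$ allowed. ∎

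### 3.1 Systems under a strongly connected topology

Under Assumption 2, $\sum_{i\in R}\xi_iz_i=0$. Therefore the weighted mean

$$c=\frac{\sum_{i\in R}\xi_i\delta_i^{-1}w_i(l)}{\sum_{i\in R}\xi_i\delta_i^{-1}}=\frac{\sum_{i\in R}\xi_i\delta_i^{-1}x_i(0)}{\sum_{i\in R}\xi_i\delta_i^{-1}} \tag{10}$$

does not depend on $l$. Let $\psi_i=(y_i-c)^2$. For a set $B$ of agents, let $S_B=\sum_{i\in B}\big((w_i-c)^2+\varepsilon_i^2\big)$ and $Q_B=\sum_{i\in B}q_i$. The subscript is dropped when $B=\mathcal I_n$. Two estimates are needed first.

**Lemma 3.** *Suppose that agent $i$ satisfies (9) with $\lambda_i$, and let $E_i=\delta_i^{-1}\big((w_i-c)^2+\lambda_i\varepsilon_i^2\big)$. There is $\eta_i>0$ such that, at every step,*

$$E_i^+-E_i\le-(L\psi)_i-\eta_iq_i .$$

**Proof.** By (4), $E^+-E=2(y-c)z+J$, where

$$J=z(2\varepsilon+\delta z)+\frac\lambda\delta\big((\varepsilon^+)^2-\varepsilon^2\big). \tag{11}$$

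If there is no broadcast, then $2|e|\le\sqrt{\sigma q}$. Since $|z|\le\sqrt q$,

$$J=(1+\lambda)z(2\varepsilon+\delta z)=(1+\lambda)(2ez-bz^2)\le(1+\lambda)Nq .$$

If there is a broadcast, maximizing over $\varepsilon$ gives

$$J=2\varepsilon z-\frac\lambda\delta\varepsilon^2+\delta(1+r^2\lambda)z^2\le\delta(1+\lambda^{-1}+r^2\lambda)q .$$

In both cases $J\le(1-\eta)q$ for a constant $\eta>0$, by (9). Finally, expanding the squares gives $2(y_i-c)z_i+q_i=\sum_jp_{ij}(\psi_j-\psi_i)=-(L\psi)_i$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, for every $m\ge0$,*

$$\sum_{l\ge m}S(l)\le C\Big(S(m)+\sum_{l\ge m}Q(l)\Big).$$

**Proof.** Fix $l$ and let $\vartheta^2=\|\varepsilon(l)\|^2+\sum_{s=l}^{l+T-1}Q(s)$. By (4) and (5), $|y_i(s)-w_i(l)|\le C\vartheta$ for $l\le s<l+T$. If $p_{ij}(s)\ge\alpha$ at such a step, then $|y_i(s)-y_j(s)|\le\vartheta/\sqrt\alpha$, and so $|w_i(l)-w_j(l)|\le C\vartheta$. By Assumption 1, this bound extends to all pairs $i,j$. Since $c$ is a convex combination of the $w_i(l)$, we obtain $S(l)\le C\vartheta^2$. Now sum over $l\ge m$, using $\|\varepsilon(l+1)\|^2\le CQ(l)$. ∎

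**Theorem 1.** *Suppose that $\bar k=0$ and that Assumptions 1 and 2 hold with $F=\emptyset$, as they do for a fixed strongly connected digraph. If every agent satisfies (8), then (2)–(3) achieves exponential consensus at the value (10) for every $h>0$.*

**Proof.** Let $V=\sum_i\xi_iE_i$. Lemma 3 and $\xi^TL=0$ give $V^+-V\le-\sum_i\xi_i\eta_iq_i$. Since $0\le V\le CS$, summation gives $\sum_{l\ge m}Q(l)\le CS(m)$. By Lemma 4, there is $C_0>1$ with

$$\sum_{l\ge m}\big(S(l)+Q(l)\big)\le C_0S(m),\qquad m\ge0. \tag{12}$$

The tails $Z(m)=\sum_{l\ge m}S(l)$ thus satisfy $Z(m)\le C_0\big(Z(m)-Z(m+1)\big)$. Hence $S(m)\le Z(m)\le C_0(1-1/C_0)^mS(0)$. The claim follows because $x_i$ interpolates $w_i$. ∎

### 3.2 Systems under a topology with a spanning tree

**Theorem 2.** *Suppose that $\bar k=0$ and that the digraph is fixed and contains a spanning tree, or more generally that Assumptions 1 and 2 hold. If*

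$$\delta_i(1+2r_i)<1\quad\text{and}\quad\sigma_i<\sigma^*(\delta_i,r_i),\qquad i\in\mathcal I_n,$$

*then (2)–(3) achieves exponential consensus at the value (10) for every $h>0$.*

**Proof.** A directed path that ends in $R$ lies entirely in $R$. Hence the agents of $R$ form an autonomous system satisfying Assumption 1, and (12) holds for $S_R$ and $Q_R$. Let $V_F=\sum_{i\in F}\xi_iE_i$. By Lemma 3 and $\psi\ge0$,

$$V_F^+-V_F\le-\xi_F^TL_{FF}\psi_F-\xi_F^TL_{FR}\psi_R-\sum_{i\in F}\xi_i\eta_iq_i\le CS_R-\sum_{i\in F}\xi_i\eta_iq_i .$$

Summing from $m$ onward gives $\sum_{l\ge m}Q_F(l)\le CS(m)$. Lemma 4 now yields (12) for the whole system, and the proof ends as that of Theorem 1. ∎

**Remark 1.** By Lemma 2, $\sigma^*\ge(1-\delta(1+2r))^2>1-2\delta(1+2r)$. Thus Theorem 2 contains Theorems 1–4 of [5], with a strictly larger threshold at every gain and delay allowed there. The bound $\delta(1+2r)<1/2$ implicit in (1) is doubled. Moreover, the broadcast case of Lemma 3 does not use (3), so extra broadcasts at sampling instants are harmless.

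### 3.3 Systems outside the region (8)

**Theorem 3.** *Let all agents have the same parameters $(\delta,\sigma,r)$, and let $\bar k=0$. In each of the following cases, consensus fails for some initial data, possibly with $y(0)\ne x(0)$.*

*(i) Suppose that $\delta(1+2r)>1$, or that $\delta(1+2r)\le1$ and $\sigma>\sigma^*(\delta,r)$. Then it fails on a periodic sequence of weighted digraphs satisfying Assumptions 1 and 2 with $F=\emptyset$.*

*(ii) Suppose that $\delta(1+2r)>1$. Then it fails on a fixed unweighted directed cycle for all sufficiently small $\sigma>0$.*

*(iii) Suppose that $r=0$, $\delta\ge1/2$ and $\sigma\ge4\delta(1-\delta)$. Then it fails on a fixed strongly connected weighted digraph with at most four nodes.*

**Proof of (i).** Consider one agent governed by (3)–(4). At each step, describe the values it receives by a finitely supported probability measure $\nu$, so that $z=\int(v-y)\,d\nu$ and $q=\int(v-y)^2d\nu$. Every pair with $q\ge z^2$ can occur. Call $g=z(2\varepsilon+\delta z)-q$ the *surplus* of the step.

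A *loop* is a finite nonempty sequence of steps that returns $(y,\varepsilon)$ to its starting value. Its measure and its *potential* are

$$\mu=\sum_{\text{steps}}([y]-\nu),\qquad \kappa(t)=\int(v-t)_+\,d\mu(v).$$

Since $w$ and $w^2$ return to their starting values, $\sum z=0$ and $\sum z(2y+2\varepsilon+\delta z)=0$. Hence $\mu$ has zero mass and zero mean. So $\kappa$ is continuous, piecewise linear and compactly supported, $\kappa''=\mu$, and

$$2\int\kappa(t)\,dt=\int v^2d\mu=-\sum(2yz+q)=\sum g .$$

The image of a loop under $v\mapsto sv+v_0$, $s>0$, is a loop with potential $s\kappa((t-v_0)/s)$. Its image under $v\mapsto-v$ has potential $\kappa(-t)$. We shall find loops whose measures cancel and connect them into a network.

*Step 1: some loop has a potential $\kappa_1$ with $\int\kappa_1>0$.* Suppose not. Any finite sequence of steps starting from $\varepsilon=0$ can be closed to a loop with twice its surplus: append an idle step, and then the reflected copy of the whole sequence. Hence every such sequence has nonpositive total surplus.

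Let $\Phi(\varepsilon)\ge0$ be the supremum of the total surplus over all finite, possibly empty, sequences starting with error $\varepsilon$. Then $\Phi(0)=0$. One step with $z=1/\delta$ and large $q$ leads from $\varepsilon=0$ to $\varepsilon=1$, so $\Phi(1)<\infty$. By scaling, $\Phi(\varepsilon)=\lambda\varepsilon^2/\delta$ for some $\lambda\ge0$. Every step satisfies $g+\Phi(\varepsilon^+)\le\Phi(\varepsilon)$, that is, $J\le q$ with $J$ as in (11).

First take $q=1$, $z\in[0,1]$, and $\varepsilon$ such that $e=\sqrt\sigma/2$. There is no broadcast, and maximizing over $z$ gives $(1+\lambda)N\le1$. Next take $z=q=1$ and any $\varepsilon\ge0$. In both branches of (4), $\varepsilon^+\ge r\delta$, so

$$2\varepsilon-\lambda\varepsilon^2/\delta+\delta(1+r^2\lambda)\le1 .$$

This forces $\lambda>0$, and $\varepsilon=\delta/\lambda$ gives $\delta(1+\lambda^{-1}+r^2\lambda)\le1$. By Lemma 2, this contradicts the hypothesis.

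*Step 2: a loop whose potential is positive near its right end.* Choose an integer $m$ with $Y=m\delta/2>1$. For $v<1$ and large $B$, let $\nu_v$ be the probability measure on $\{-B,1\}$ with mean $v$. For fixed $y$ and $v$, it gives $q\to\infty$ as $B\to\infty$.

Starting from $(0,0)$, apply $\nu_{1/2}$ for $m$ steps, then an idle step, then $\nu_{Y-Y/\delta}$, then an idle step. For large $B$, only the idle steps cause broadcasts, and these four stages give

$$(0,0)\to(0,Y)\to(Y,0)\to(Y,-Y)\to(0,0).$$

Idle steps have $\nu=[y]$ and contribute nothing to $\mu$. Thus the potential $\kappa_2$ of this loop vanishes outside $[-B,Y]$ and equals $Y-t$ on $[1,Y]$.

*Step 3: cancellation.* The function $f(t)=\kappa_2(t-B)+\kappa_2(-t-B)$ is positive for $B+1\le|t|<B+Y$ and zero for $|t|\ge B+Y$. Fix $B+1<t_1<t_2<B+Y$. Choose a continuous $\varphi\ge0$, supported in $[-t_1,t_1]$, with $f+\varphi>0$ on $[-t_2,t_2]$. As $s\downarrow0$, the functions

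$$t\mapsto\Big(s\int\kappa_1\Big)^{-1}\int_{-t_1}^{t_1}\varphi(v_0)\,\kappa_1\Big(\frac{t-v_0}{s}\Big)dv_0$$

converge uniformly to $\varphi$. For a fixed small $s$, the Riemann sums of this integral converge uniformly in $t$ and are supported in $[-t_2,t_2]$. Adding a fine Riemann sum to $f$ gives a finite positive combination $\kappa$ of loop potentials with $\kappa\ge0$ everywhere.

Let $v_0<\dots<v_k$ be the breakpoints of $\kappa$. For $0<j<k$, consider an agent in state $(v_j,0)$ that receives the probability measure on $\{v_{j-1},v_{j+1}\}$ with mean $v_j$. This is a loop of length one. Its potential is a negative multiple of the hat function with peak $v_j$ and support $[v_{j-1},v_{j+1}]$. Since $\kappa$ is a nonnegative combination of these hat functions, such loops can cancel it. We therefore have finitely many loops, including a translate of that in Step 2, with positive weights $\omega$ for which the weighted sum of their measures is zero.

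*Step 4: the network.* Let $\pi$ range over all steps of these loops. Let $(y_\pi,\varepsilon_\pi)$ be the state before the step, $\nu_\pi$ its input, and $\omega_\pi$ the weight of its loop. Write $\pi+l$ for the step that comes $l$ places later on the same loop. The cancellation says that

$$\Omega(v):=\sum_{\pi:\,y_\pi=v}\omega_\pi=\sum_\pi\omega_\pi\nu_\pi(\{v\})\quad\text{for all }v .$$

Consequently, $\Pi_{\pi\pi'}=\nu_\pi(\{y_{\pi'}\})\,\omega_{\pi'}/\Omega(y_{\pi'})$ is a stochastic matrix with $\omega^T\Pi=\omega^T$.

To avoid self-loops, take two agents $(\pi,+)$ and $(\pi,-)$ for each $\pi$, both starting at $(y_\pi,\varepsilon_\pi)$. At step $l$, let $(\pi,\pm)$ give the weight $\Pi_{\pi+l,\pi'+l}$ to $(\pi',\mp)$. By induction, $(\pi,\pm)$ receives exactly $\nu_{\pi+l}$ and follows its loop forever.

These digraphs are periodic and are balanced by $\xi_{(\pi,\pm)}=\omega_\pi$. The flows $\xi_ip_{ij}(l)$ form circulations, so every edge lies on a cycle. The union digraph is therefore a disjoint union of strongly connected components. Keep a component that contains an agent following the translated loop of Step 2. It satisfies Assumptions 1 and 2, and the state of that agent is periodic and nonconstant. ∎

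**Proof of (ii).** On a cycle of length $n$, the vector $X=(w,\varepsilon)$ satisfies $\|X^+-AX\|\le C\sqrt\sigma\|X\|$, where $A$ is the linear map obtained when every agent broadcasts and $C$ is independent of $\sigma$. For the Fourier mode $\phi=2\pi/n$, the eigenvalues of $A$ solve

$$\zeta(\zeta-1)=\delta(e^{\mathrm i\phi}-1)\big((1-r)\zeta+r\big).$$

The root near $1$ is $\zeta=1+\mathrm i\delta\phi+(r\delta^2-\delta/2)\phi^2+O(\phi^3)$. Hence

$$|\zeta|^2=1+\delta\big(\delta(1+2r)-1\big)\phi^2+O(\phi^3)>1$$

for large $n$. Fix such an $n$, and a radius $\varrho\in(1,|\zeta|)$ that is not the modulus of an eigenvalue. Split $X=X_1+X_2$ spectrally at this radius. In suitable norms, $\|AX_1\|\ge(\varrho+2\eta)\|X_1\|$ and $\|AX_2\|\le\varrho\|X_2\|$ for some $\eta>0$.

For small $\sigma$, the inequality $\|X_2\|\le\|X_1\|$ implies $\|X_1^+\|\ge(\varrho+\eta)\|X_1\|\ge\|X_2^+\|$. So some solution has unbounded $X$. Its state $x$ is unbounded too, because each $y_i(l)$ is either $y_i(0)$ or a past value of $x_i$. ∎

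**Proof of (iii).** Suppose first that $\sigma<4$, and let $p=(1-\delta)/\delta\in(0,1]$. Agent $i\in\mathbb Z_4$ gives the weight $p$ to $i+2$ and the weight $1-p$ to $i+1$. If $p=1$, keep only agents $0$ and $2$. Start agents $0,1,2,3$ at

$$(y,\varepsilon)=(0,0),\quad(0,1-\delta),\quad(1,0),\quad(1,\delta-1).$$

Agent $0$ has $z=q=p$ and $e^2=(1-\delta)^2\le\sigma p/4$, so it moves silently to the second state. Agent $1$ has $z=q=e=1$, so it broadcasts and moves to the third. By the symmetry $v\mapsto1-v$, the four states rotate forever.

If $\sigma\ge4$, take two agents that listen to each other with weight one, and let $x(0)=y(0)=(1,-1)^T$. Their states remain opposite. Broadcasts occur infinitely often, since the inputs are constant and nonzero between them. Each broadcast requires $|x_1-y_1|>2|y_1|$ and therefore increases $|y_1|$. ∎

## 4 Systems with link delays

Assumption 2 is now dropped, and $\bar k$ is arbitrary. A link delay may thus exceed the sampling period, differ between links and change at every step. The following assumption is used instead.

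**Assumption 3.** There are integers $d_i\ge1$ such that, at each step, the weights of agent $i$ either all vanish, or sum to one with every nonzero weight at least $1/d_i$.

For unweighted digraphs, this says only that agent $i$ never has more than $d_i$ neighbors at a time.

### 4.1 Systems under a general switching topology

For one agent, let $P(\rho)=\rho^2-(1-(1-r)\delta)\rho+r\delta$. This polynomial has real roots exactly when $\delta(1+\sqrt r)^2\le1$, and they are distinct when the inequality is strict. The larger root is

$$\rho^*(\delta,r)=\tfrac12\Big(1-(1-r)\delta+\sqrt{(1-(1-r)\delta)^2-4r\delta}\Big)<1. \tag{13}$$

The consensus condition of this section is

$$\delta(1+\sqrt r)^2<1,\qquad \max\Big\{\tfrac12\sqrt{(d-1)\sigma},\ \tfrac12\sqrt\sigma+r\delta\Big\}<\rho^*(\delta,r). \tag{14}$$

Under (14), fix $\rho<\rho^*$ so close to $\rho^*$ that $P(\rho)<0$ and $\rho$ exceeds the maximum in (14). The next lemma shows that an upper bound on the two points $y$ and $y+\varepsilon/\rho$ is preserved.

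**Lemma 5.** *Let an agent satisfy Assumption 3 and (14). Consider a step in which it broadcasts if (3) holds, and may also broadcast otherwise. Suppose that $y$, $y+\varepsilon/\rho$ and all received values are at most $M$, so that*

$$G=M-y,\qquad H=\rho G-\varepsilon,\qquad \Gamma=G-z$$

*are nonnegative. Then $G^+,H^+\ge0$. If $G+H+\Gamma>0$, then $H^+>0$. If in addition $G>0$ or the agent broadcasts, then $G^+>0$.*

**Proof.** If the agent broadcasts, (4) gives

$$G^+=\big(1-\rho-(1-r)\delta\big)G+H+(1-r)\delta\,\Gamma,$$

$$H^+=-P(\rho)\,G+\rho H+\big(\rho(1-r)+r\big)\delta\,\Gamma .$$

All six coefficients are positive, because $P(\rho)<0$ and $r<1$. This proves the claims in that case.

If there is no broadcast, then $G^+=G$ and $H^+=H-\delta z$. The claims are clear when $z<0$. They are also clear when $z\ge0$ and $G=0$, since then $z=\Gamma=0$. It remains to treat $0\le z\le G$ with $G>0$.

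If the agent has neighbors, let $g_j\ge0$ be the distances of the received values from $M$. Then $\sum_jp_{ij}g_j=\Gamma$, and Assumption 3 gives $\sum_jp_{ij}g_j^2\le d\sum_j(p_{ij}g_j)^2\le d\Gamma^2$. Since $q-z^2$ is the variance of the received values,

$$q\le(d-1)\Gamma^2+z^2. \tag{15}$$

This bound holds for either sign of $z$, and trivially also without neighbors. Hence

$$\varepsilon^+=e+r\delta z\le\tfrac12\sqrt\sigma\sqrt{(d-1)(G-z)^2+z^2}+r\delta z .$$

The right side is convex in $z$. At $z=0$ and $z=G$ it is less than $\rho G$, by the choice of $\rho$. Thus $H^+>0$. ∎

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold and that every agent satisfies (14) with its own $(\delta_i,\sigma_i,r_i,d_i)$. Then (2)–(3) achieves exponential consensus for every $h>0$ and all link delays bounded by any finite $\bar k$. The constants depend only on $n$, $T$, $\bar k$ and the agents' parameters. If $y(0)=x(0)$, all states stay between the smallest and the largest initial state.*

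**Proof.** Let $K(l)$ be the smallest interval containing

$$y_i(s)\quad(l-\bar k\le s\le l)\qquad\text{and}\qquad y_i(l)+\varepsilon_i(l)/\rho_i,\qquad i\in\mathcal I_n .$$

Lemma 5 and its reflection give $K(l+1)\subseteq K(l)$. Also $w_i(l)\in K(l)$, because $0<\rho_i<1$. This proves the last assertion. It remains to show that the length $|K(l)|$ decays exponentially.

Enlarge the class of solutions by allowing extra broadcasts and an arbitrary history $y(s)$, $-\bar k\le s\le0$. The intervals are still nested. We claim that every solution in this class with $K(0)=[0,1]$ has $|K(l)|<1$ for some $l$.

Apply Lemma 5 with $M=1$. Let $A_1$ be the set of agents with $y_i(l)=1$ for all $l\ge0$. Every other agent has $G_i,H_i>0$ from some step onward. So the claim holds if $A_1$ is empty. By reflection, it also holds if the set $A_0$ of agents with $y_i(l)=0$ for all $l\ge0$ is empty.

Let $i\in A_1$, so that $G_i\equiv0$, and suppose that $\Gamma_i(l)>0$ for some $l$. By Lemma 5, $H_i>0$ at all later steps, and agent $i$ never broadcasts again. Therefore $H_i^+=H_i+\delta_i\Gamma_i$ from then on. Since $H_i$ is bounded, $\Gamma_i\to0$, and (15) gives $q_i\le d_i\Gamma_i^2\to0$. On the other hand, at all later steps,

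$$e_i=-H_i-(1-r_i)\delta_i\Gamma_i\le-H_i(l+1)<0 .$$

Hence (3) eventually forces a broadcast, which is a contradiction.

Thus agents of $A_1$ receive only the value $1$. From some step onward, they listen only to agents of $A_1$. The same holds for $A_0$. A digraph with a spanning tree cannot have two disjoint nonempty sets without entering edges. By Assumption 1, $A_0$ or $A_1$ is empty, and the claim follows.

Now regard a solution as the sequence of its weights, link delays, broadcast decisions and states. The solutions with $K(0)=[0,1]$ form a compact set in the product topology. Indeed, the states are bounded, the weights lie in $\{0\}\cup[1/d_i,1]$, and the condition $e_i^2\le\sigma_iq_i/4$ for silence is closed. Assumption 1 is a closed condition as well, since $\alpha$ may be taken to be $\min_i1/d_i$.

The open sets $\{|K(l)|<1\}$ increase with $l$ and cover this compact set. So one of them, say for $l=m$, is the whole set, and the maximum $\gamma$ of $|K(m)|$ is less than one. The enlarged class is invariant under time shifts and affine maps. Hence $|K(l+m)|\le\gamma|K(l)|$ for all $l$ and all solutions. ∎

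### 4.2 Systems outside the region (14)

The converse needs neither general weights, nor link delays, nor special initial broadcast values.

**Theorem 5.** *Let $d\ge2$. Suppose that $\delta(1+\sqrt r)^2>1$, or that $\delta(1+\sqrt r)^2\le1$ and $(d-1)\sigma>4\rho^*(\delta,r)^2$. Then there is a periodic sequence of unweighted digraphs, with in-degrees at most $d$ and satisfying Assumption 1, with the following property. For common parameters $(\delta,\sigma,r)$, $\bar k=0$ and suitable $x(0)=y(0)$, the disagreement of (2)–(3) grows exponentially.*

**Proof.** Put $\theta=\frac12\sqrt{(d-1)\sigma}$. The hypothesis means that $P>0$ on $[\theta,\infty)$. Choose $\rho_0\in(0,\theta)$ so close to $\theta$ that $\rho_0+(1-r)\delta>\theta$ and $P\ge\eta$ on $[\rho_0,\infty)$ for some $\eta>0$.

*Step 1: one agent overtakes all its neighbors.* Start an agent at $(y,\varepsilon)=(0,0)$. For $m$ steps, let it listen to $d-1$ motionless agents at $1$ and to one at $-(d-1)+dz_0$, where $z_0=\rho_0/(m\delta)$. Then $z=z_0$ and $0<e\le\rho_0$, while $q\to d-1$ as $m\to\infty$. For large $m$ the last neighbor is negative, no broadcast occurs, and the agent reaches $(0,\rho_0)$.

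Next, let it listen to a single agent at $1$. Write $G=1-y>0$ and $\varepsilon=\rho G$, where $\rho\ge\rho_0$. Then $z=\sqrt q=G$ and

$$e=\big(\rho+(1-r)\delta\big)G>\theta G\ge\tfrac12\sqrt{\sigma q},$$

so it broadcasts. If $\rho+(1-r)\delta<1$, then $G^+>0$ and

$$\rho^+-\rho=\frac{P(\rho)}{1-\rho-(1-r)\delta}\ge\eta .$$

After finitely many steps, a step with $\rho+(1-r)\delta\ge1$ therefore occurs. It gives $w^+=y+(\rho+\delta)G>1$. For $r=0$, the strict inequality follows from $P(\rho)>0$. One idle step then leaves the agent above $1$ with $\varepsilon=0$.

Apply an affine change that puts the low neighbor at $0$ and keeps the others at $1$. We obtain a finite schedule that takes an agent from $(t,0)$, for some $t\in(0,1)$, to a value above $1$ with zero error. Every comparison (3) at a non-idle step of this schedule is strict. So the final value depends continuously on the starting values of the agent and its neighbors, near the nominal ones.

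*Step 2: repetition.* A *move* $i\leftarrow j$ is a step in which $i$ listens only to $j$ and all others are idle, followed by a step in which all are idle. If all errors are zero, it replaces $y_i$ by $(1-\delta)y_i+\delta y_j$ and leaves all errors zero, whatever the outcome of (3).

Repeatedly dividing intervals in the ratio $\delta:(1-\delta)$ produces a dense subset of $[0,1]$. Hence there are numbers $t_0=0,\ t_1=1,\ t_2,\dots,t_k\in[0,1]$ with

$$t_j=(1-\delta)t_{j'}+\delta t_{j''},\qquad j',j''<j\quad(2\le j\le k),$$

such that $t_k\in(0,1)$ is as close to $t$ as we wish. Choose it so that the schedule of Step 1, started at $t_k$, still has strict comparisons and ends at some $Y>1$.

Take agents $0,\dots,k$ and $d-2$ helpers. For a large integer $\ell$, a *round* consists of the following operations, during which all other agents are idle.

1. For $j=2,\dots,k$ in turn, make $\ell$ moves $j\leftarrow j'$ and then one move $j\leftarrow j''$.
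2. Let each helper make $\ell$ moves toward agent $1$.
3. Let agent $k$ run the schedule of Step 1, with agent $0$ as its low neighbor, and agent $1$ and the helpers as its high neighbors.
4. Make $\ell$ moves $1\leftarrow k$.

Suppose that a round starts with zero errors, $y_0=0$, $y_1=M>0$ and all $|y_j|\le2M$. The following limits hold as $\ell\to\infty$, uniformly over such states. After operation 2, $y_j/M\to t_j$, and the helpers' values divided by $M$ tend to $1$. After operation 4, $y_k/M\to Y$ and $y_1/M\to Y$. For a fixed large $\ell$, the round therefore ends in a state of the same kind, with $M$ multiplied by at least $(1+Y)/2$.

Repeat the round periodically, starting with $x_1(0)=1$ and all other states zero. Then $x_1-x_0$ grows exponentially. In the union digraph, agent $k$ is reachable from agent $0$, since otherwise $t_k=1$. Agent $1$ listens to $k$, and every other agent is reachable from $0$ or $1$. So Assumption 1 holds. ∎

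**Remark 2.** Suppose that $\sqrt{d-1}\ge1+\sqrt r$. This holds whenever $d\ge5$, and for all $d\ge2$ if $r=0$. Since the roots of $P$ have product $r\delta$, we have $r\delta\le\rho^*\sqrt{r\delta}\le\rho^*\sqrt r/(1+\sqrt r)$. The bound on the first term of the maximum in (14) gives $\frac12\sqrt\sigma<\rho^*/(1+\sqrt r)$, and so it implies the bound on the second. Thus (14) reduces to

$$\delta(1+\sqrt r)^2<1,\qquad \sigma<\frac{4\rho^*(\delta,r)^2}{d-1},$$

and Theorems 4 and 5 match up to the boundary. For $r=0$, the critical threshold is $4(1-\delta)^2/(d-1)$.

**Remark 3.** By Theorem 5, no fixed $\sigma>0$ works for all in-degrees. Hence condition (1) does not extend to general switching topologies, and Assumption 2 cannot be removed from Theorem 2.

## 5 Numerical example

The table evaluates the upper bounds on $\sigma$, rounded to two decimals. A dash means that no positive value is admitted.

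| $\delta$ | $r$ | Condition (1) | Theorem 2 | Theorem 4, $d=2$ | Theorem 4, $d=5$ |
|---|---|---|---|---|---|
| 0.25 | 0 | 0.50 | 1.00 | 2.25 | 0.56 |
| 0.25 | 0.2 | 0.30 | 0.81 | 1.86 | 0.54 |
| 0.25 | 0.5 | – | 0.55 | 1.30 | 0.48 |
| 0.25 | 0.9 | – | 0.28 | 0.56 | 0.36 |
| 0.75 | 0 | – | 0.75 | 0.25 | 0.06 |

**Example 1.** The example in [5] uses $\delta_i\in\{1/5,1/4\}$ and $\sigma_i=1/5$, for which (1) requires a delay below $0.3h$. With $\lambda=2/5$ and any $r<1$,

$$(1+\lambda)N\le1.4\big(\sqrt{0.2}+0.25\big)<0.98,\qquad \delta(1+\lambda^{-1}+r^2\lambda)\le0.975 .$$

By Lemma 2 and Theorem 2, every delay below $h$ is admissible on every fixed digraph with a spanning tree.

Now let $\delta=1/4$, $\sigma=1/5$ and $r=0.2$, so that $4(\rho^*)^2/\sigma\approx10.7$. By Theorem 4, consensus holds for all unweighted switching digraphs that satisfy Assumption 1 and have in-degrees at most $11$, under any bounded link delays. By Theorem 5, in-degree $12$ already permits divergence.

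## 6 Conclusion

Two explicit local conditions for exponential consensus have been obtained for the algorithm of [5]. The first strictly enlarges the known region on fixed digraphs with a spanning tree. Up to its boundary, it is exact for switching weighted digraphs with a common balancing vector and arbitrary initial broadcast values. The second covers all uniformly jointly rooted switching with bounded in-degrees and bounded link delays, and is exact in the cases of Remark 2. The exact region for fixed digraphs alone has been found only for $r=0$ and $\delta\ge1/2$, with general weights and initial broadcast values, and remains open otherwise. The delay in an agent's own feedback has been assumed constant and shorter than the sampling period. Sharp conditions without this restriction also remain open.

## References

[1] J. Berneburg and C. Nowzari. Robust dynamic event-triggered coordination with a designable minimum inter-event time. arXiv:1903.04734, 2019.

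[2] V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. *Proc. 44th IEEE Conference on Decision and Control*, 2005.

[3] D. V. Dimarogonas, E. Frazzoli and K. H. Johansson. Distributed event-triggered control for multi-agent systems. *IEEE Trans. Automat. Control*, 57:1291–1297, 2012.

[4] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[5] K. Liu, Z. Ji and X. Zhang. Event-triggered consensus of multi-agent systems under directed topology based on periodic sampled-data. arXiv:1812.09476, 2018.

[6] X. Meng and T. Chen. Event based agreement protocols for multi-agent networks. *Automatica*, 49:2125–2132, 2013.

[7] X. Meng, L. Xie and Y. C. Soh. Asynchronous periodic event-triggered consensus for multi-agent systems. *Automatica*, 84:214–220, 2017.

[8] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control*, 50:169–182, 2005.

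[9] C. Nowzari and J. Cortés. Distributed event-triggered coordination for average consensus on weight-balanced digraphs. *Automatica*, 68:237–244, 2016.

[10] C. Nowzari, E. Garcia and J. Cortés. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105:1–27, 2019.

[11] K. J. A. Scheres, V. S. Dolk, M. S. Chong, R. Postoyan and W. P. M. H. Heemels. Distributed periodic event-triggered control of nonlinear multi-agent systems. arXiv:2202.06282, 2022.

[12] G. Shi and K. H. Johansson. Multi-agent robust consensus: convergence analysis and application. arXiv:1108.3226, 2011.

[13] Y.-P. Tian and C.-L. Liu. Consensus of multi-agent systems with diverse input and communication delays. *IEEE Trans. Automat. Control*, 53:2122–2128, 2008. (A bound of the form $\delta(1+2r)<1$ appears there for linear consensus with integer input delays and no event-triggering.)

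[14] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45:321–351, 1972.

[15] X. Yi, W. Lu and T. Chen. Distributed event-triggered consensus for multi-agent systems with directed topologies. arXiv:1407.3075, 2014.
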